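# On the limits of leave-one-out analysis for ridge-regularized robust regression with non-Gaussian predictors

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider ridge-regularized robust regression with $p/n\to\kappa\in(0,\infty)$. The predictors are random multiples, bounded above and below, of vectors with i.i.d. bounded or Gaussian entries. The errors have a symmetric unimodal density with bounded logarithmic derivatives, such as the Cauchy density. We show how far three results of El Karoui (2018) can be improved.

1. For smooth losses, the central limit theorem for one coordinate of the estimator has a hierarchy of sharp thresholds. Let $m\ge3$ be the order of the first non-zero higher cumulant of the entries. Suppose that the other coefficients are small and that an explicit constant depending on the loss is non-zero. Then the theorem holds for a coefficient $b\to0$ if and only if $b=o(n^{-1/(2m-2)})$. Every $m$ occurs.
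2. The error bound for leaving out a predictor is attained, up to logarithms, by skewed entries and a suitable asymmetric loss.
3. Skewness does no such harm when an observation is left out. For every convex loss $\rho$ with bounded Lipschitz derivative, the mean error of the leave-one-out formulas is $O(n^{-1/2}\omega(n^{-1/2}))$, where $\omega$ is an $L^2$ modulus of continuity of $\rho''$. For Gaussian entries we prove a matching lower bound for every such non-degenerate loss with linear tails.

**Keywords** High-dimensional inference · Robust regression · Leave-one-out · Cumulants · Stein identities · Lower bounds

**Mathematics Subject Classification** Primary 62E20; Secondary 60F05

## 1 Introduction

Given observations $Y_i=X_i^\top\beta_0+\epsilon_i$ and a convex loss $\rho$ with derivative $\psi$, let

$$\widehat\beta=\operatorname{argmin}_{\beta\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\rho(Y_i-X_i^\top\beta)+\frac\tau2\|\beta\|^2 .$$

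When $p$ is proportional to $n$, this estimator can be analysed by removing first an observation and then a predictor. The method was proposed in [9]. El Karoui [8] made it rigorous for heavy-tailed errors and for predictors $X_i=\lambda_i\mathcal X_i$, where $\mathcal X_i$ has independent, not necessarily Gaussian, entries.

Two restrictions in [8] call for an explanation. The first concerns the size of the coefficients. The coordinatewise central limit theorem assumes $\|\beta_0\|_\infty=O(n^{-\mathsf e})$ with $\mathsf e>1/4$. Its computable version further requires the coefficient of interest to be $O(n^{-1/2})$.

Later work does not say where this theorem stops being true. Bellec, Shen and Zhang [4] treat general penalties, but for Gaussian designs. Lei, Bickel and El Karoui [13] treat fixed designs without a penalty, where the value of $\beta_0$ is irrelevant. The universality theorems of [10, 11, 15] give sufficient conditions for Gaussian behaviour, and [17] describes departures from it at the scale of the risk. We locate the breakdown at the finer scale $n^{-1/2}$ that governs inference on one coefficient. For example, with $\pm1$ entries and the smoothed Huber loss it occurs exactly at coefficients of size $n^{-1/6}$.

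The second restriction concerns accuracy. For smooth losses, [8] relates a residual to its leave-one-out counterpart with error $n^{-1/2}$, up to logarithms. This relation underlies approximate leave-one-out cross-validation. The published bounds that we know are of the same order or weaker: see [16] for smooth problems, and [1, 3, 14] for non-smooth problems with Gaussian designs. Those papers cover other penalties and models, which we do not. In our setting we obtain, for each observation, the order $n^{-1}$ for smooth losses and $n^{-3/4}$ for the Huber loss, even when the entries are discrete or skewed. Both rates are cases of one formula in the loss, which we show to be sharp.

## 2 Results

We prove three main results:

1. we find the bias in the coordinatewise central limit theorem, and hence its range of validity;
2. we find the leading error made by leaving out a predictor;
3. we bound from above and below the error made by leaving out an observation.

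### 2.1 Preliminaries and assumptions

We write $\operatorname{prox}(c\rho)=(\mathrm{Id}+c\psi)^{-1}$ and $R_i=Y_i-X_i^\top\widehat\beta$. The following assumptions are in force throughout.

- **A1** $p/n\to\kappa\in(0,\infty)$, $\tau>0$ is fixed and $\|\beta_0\|$ is bounded.
- **A2** $X_i=\lambda_i\mathcal X_i$. The $\lambda_i$ are i.i.d. from a fixed law with compact support in $(0,\infty)$ and $\mathbf E\lambda_i^2=1$. The entries of the $\mathcal X_i$ are i.i.d. from a fixed law with mean 0 and variance 1, which is bounded or Gaussian. Its cumulants are denoted $\chi_k$.
- **A3** The $\epsilon_i$ are i.i.d. with a fixed positive, smooth, symmetric, unimodal density $f$, and $f^{(k)}/f$ is bounded for each $k$. The families $\{\lambda_i\}$, $\{\mathcal X_i\}$ and $\{\epsilon_i\}$ are independent.
- **A4** $\psi$ is non-decreasing and $L$-Lipschitz, $|\psi|\le L$ and $\psi(0)=0$. The loss may depend on $n$, but $L$ does not. We fix a Borel version of $\psi'$ with values in $[0,L]$.

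The Cauchy, Student and logistic laws satisfy A3. The results about a single coordinate need two more assumptions.

- **P1** $\rho$ is fixed, $\psi'$ is Lipschitz, and $\psi(u)$ has the sign of $u$.
- **P2** $\|\beta_0\|$ converges, $\max_{k<p}|\beta_0(k)|=O(n^{-\mathsf e})$ for some $\mathsf e>1/4$, and $b:=\beta_0(p)\to0$.

Together these imply all the hypotheses of [8], except that $b$ may tend to zero arbitrarily slowly.

Let $r_*,c_*$ be the constants called $r_\rho(\kappa),c_\rho(\kappa)$ in [8, Theorem 2.1]. With $G\sim\mathcal N(0,1)$ independent of $(\lambda,\epsilon)$, put

$$W=\epsilon+r_*\lambda G,\qquad \Psi_\lambda=\psi\circ\operatorname{prox}(c_*\lambda^2\rho),\qquad v^2=\mathbf E[\lambda^2\Psi_\lambda(W)^2],\qquad \xi=\kappa/c_*-\tau .$$

For $m\ge3$ we define

$$a_m=(-1)^{m-1}\,\mathbf E\Big[\lambda^m\Psi_\lambda(W)\frac{f^{(m-1)}(\epsilon)}{f(\epsilon)}\Big],\qquad \Gamma_m=\frac{a_m}{(m-1)!}\Big(\frac{\tau}{\tau+\xi}\Big)^{m-1}.$$

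### 2.2 Results and proof strategy

#### 2.2.1 The range of the central limit theorem

The computable statistic proposed after Proposition 2.7 of [8] is

$$T=\sqrt n\,\big[(\tau+\widehat\xi\,)\widehat\beta_p-\widehat\xi\, b\big],\qquad \widehat\xi=\frac p{nc_\tau}-\tau,\qquad c_\tau=\frac1n\operatorname{tr}\Big(\frac1n\sum_j\psi'(R_j)X_jX_j^\top+\tau I\Big)^{-1}.$$

It is shown there that $T\Rightarrow\mathcal N(0,v^2)$ when $b=O(n^{-1/2})$.

**Theorem 2.1** *Assume A1–A4 and P1–P2. Let $m\ge3$ be such that $\chi_k=0$ for $3\le k<m$. Then*

$$T=G_n+\sqrt n\,b^{m-1}\big(\chi_m\Gamma_m+o_P(1)\big),\qquad G_n\Rightarrow\mathcal N(0,v^2).$$

*In particular, if $\chi_ma_m\ne0$, then $T\Rightarrow\mathcal N(0,v^2)$ if and only if $b=o(n^{-1/(2m-2)})$. For Gaussian entries, $T\Rightarrow\mathcal N(0,v^2)$ whenever $b\to0$.*

**Proposition 2.2** *Assume A1–A4 and P1–P2.*

*(a) If $\psi'$ is even and non-increasing on $[0,\infty)$, as for the smoothed Huber loss, then $a_4<0$.*

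*(b) Let $\psi'$ be the tent function with support $[-\gamma,2\gamma]$ and peak $\psi'(0)=1$. Then $a_3>0$. If the errors are Cauchy and $m\ge3$ is given, then $a_m\neq0$ for all small enough $\gamma>0$.*

Every $m\ge3$ is the order of the first non-zero higher cumulant of some bounded law. Indeed, the weights of the Gauss–Hermite rule with $m+1$ nodes can be perturbed so that, among the moments of order $0,\dots,m$, only the last changes. Hence all the thresholds $n^{-1/4},n^{-1/6},n^{-1/8},\dots$ occur.

When $|b|$ is of larger order than the threshold, $|T|\to\infty$ in probability. Intervals of length $O_P(n^{-1/2})$ centred at the debiased estimate $(1+\tau/\widehat\xi\,)\widehat\beta_p$ then have coverage tending to zero.

#### 2.2.2 Leaving out a predictor

Let $X(p)$ be the last column of the design and $V$ the matrix of the other columns. Fit $Y-bX(p)$ on $V$, call the residuals $r_{j,[p]}$, and put $D=\operatorname{diag}(\psi'(r_{j,[p]}))$. As in [8], set

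$$N_p=\frac1{\sqrt n}\sum_jX_j(p)\psi(r_{j,[p]}),\qquad \xi_n=\frac1nX(p)^\top D\Big(I+\frac{VV^\top D}{n\tau}\Big)^{-1}X(p),\qquad \mathfrak b_p=\frac{\xi_nb+N_p/\sqrt n}{\tau+\xi_n}.$$

**Theorem 2.3** *Under A1–A4 and P1–P2,*

$$\widehat\beta_p-\mathfrak b_p=\frac{\chi_3a_3}{2(\tau+\xi)}(\widehat\beta_p-b)^2+o_P(n^{-1}+b^2).$$

*If $\chi_3a_3\ne0$, then $|\widehat\beta_p-\mathfrak b_p|/(n^{-1}+b^2)$ is bounded away from $0$ and $\infty$ in probability. If $n^{1/4}b\to\vartheta\in\mathbb R$, then*

$$\sqrt n\,[(\tau+\xi_n)\widehat\beta_p-\xi_nb]\Rightarrow\mathcal N(\chi_3\Gamma_3\vartheta^2,v^2).$$

Take skewed entries, the loss of Proposition 2.2(b), and $b=n^{-\mathsf e}$. The bound $\mathrm{polyLog}(n)/(n^{1/2}\wedge n^{\mathsf e})^2$ of [8, Theorem 2.3] is then attained up to logarithms. Moreover, the first assertion of [8, Proposition 3.30] becomes false at $\mathsf e=1/4$.

#### 2.2.3 Leaving out an observation

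Let $\widehat\beta_{(i)}$ be the minimizer when the $i$th term is dropped from the objective, and let $\tilde r_i=Y_i-X_i^\top\widehat\beta_{(i)}$. Put

$$S_i=\frac1n\sum_{j\ne i}\psi'(Y_j-X_j^\top\widehat\beta_{(i)})X_jX_j^\top,\qquad c_i=\frac1nX_i^\top(S_i+\tau I)^{-1}X_i,$$

$$\widetilde\beta_i=\widehat\beta_{(i)}+\frac1n(S_i+\tau I)^{-1}X_i\,\psi\big(\operatorname{prox}(c_i\rho)(\tilde r_i)\big).$$

Define $\widehat c_i$ like $c_i$, but with the full-data weights $\psi'(R_j)$, $j\ne i$. We study

$$\mathrm{Err}_1=\|\widehat\beta-\widetilde\beta_i\|,\qquad \mathrm{Err}_2=|R_i-\operatorname{prox}(c_i\rho)(\tilde r_i)|,\qquad \mathrm{Err}_3=|\tilde r_i-R_i-\widehat c_i\psi(R_i)|.$$

The first two appear in [8, Theorem 2.2]. The third is the error of approximate leave-one-out prediction [16]. The regularity of the loss enters through

$$\omega(h)=h+\sup_{|d|\le h}\|\psi'(\cdot+d)-\psi'\|_*,\qquad\text{where }\ \|F\|_*^2=\sup_{u}\int_u^{u+1}F^2 .$$

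**Theorem 2.4** *Assume A1–A4. Let $k\in\{1,2,3\}$ and $1\le i\le n$.*

*(a) For $1\le q<2$, $\ \|\mathrm{Err}_k\|_{L_q}\le C_q\,n^{-1/2}\omega(n^{-1/2})$.*

*(b) Suppose also that the entries are Gaussian, that $\psi'$ vanishes outside $[-L,L]$, and that $\psi(L)\ge1/L$. Then there is $c>0$ such that, for all large $n$,*

$$P\big(\mathrm{Err}_k\ge c\,n^{-1/2}\omega(n^{-1/2})\big)\ge c .$$

*The constants depend on the loss only through $L$.*

| Loss | Order of $n^{-1/2}\omega(n^{-1/2})$ |
|---|---|
| Fixed, with $\psi'$ Lipschitz | $n^{-1}$ |
| Huber, with $\psi'$ interpolated linearly over a width $n^{-\alpha}$, $0<\alpha\le\frac12$ | $n^{-1+\alpha/2}$ |
| Huber | $n^{-3/4}$ |
| $\psi'(u)=(1-\lvert u\rvert)_+\,(2+\sin(n^\alpha u))$, $0<\alpha<\frac12$ | $n^{-1+\alpha}$ |

When $\psi'$ is $Cn^\alpha$-Lipschitz, [8, Theorem 3.9] bounds $\mathrm{Err}_1$ by $n^{\alpha-1}$ and $\mathrm{Err}_2$ by $n^{\alpha-1/2}$, up to logarithms. The first exponent is therefore optimal over that class. For a given observation, the second bound improves by exactly a factor $\sqrt n$.

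For any fixed loss satisfying A4 we have $\psi'\in L^2$, so $\omega(h)\to0$ as $h\to0$. Exact and approximate leave-one-out estimates of a Lipschitz function of the prediction error thus differ by $o(n^{-1/2})$ in mean.

#### 2.2.4 Organization of the proofs

**First step.** Removing a row or a column amounts to perturbing the response vector (Appendix 1). For a column, the penalty leaves a multiple of that column in the noise. Conditioning on the contaminated noise shows that the bias of $T$ is the defect in Tweedie's formula [6], which is exact for Gaussian contamination. A cumulant expansion, as in [2], evaluates the defect (Appendix 2).

**Second step.** The error in linearizing the fitted scores is a gradient in two ways: with respect to the perturbation, and with respect to the response. We integrate by parts in both variables, using a version of the second-order Stein formula of Bellec and Zhang [5]. One term survives, and it is proportional to $\chi_3$ (Appendix 3). For a column this term gives Theorem 2.3 (Appendix 4).

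**Third step.** For a row the same term is negligible, because the diagonal entries of the inverse Hessian are nearly equal. The lower bound follows from a Hermite expansion and an interpolation inequality (Appendix 5).

### 2.3 Discussion of assumptions and results

The smoothness of $f$ in A3 is stronger than what [8] requires. It is what allows rough losses in Theorem 2.4. Anti-concentration has been used for a related purpose, to count changes of the active set, in [1, 14]. The exponent $3/4$ for the Huber loss is familiar from the Bahadur–Kiefer theorem [12].

Theorem 2.4(a) controls each observation, and hence averages, but not the maximum over $i$. We prove the lower bound (b) only for Gaussian entries. When $\chi_m\ne0$ but $a_m=0$, Theorem 2.1 gives a sufficient condition on $b$ without locating the threshold. Finally, our examples do not show that $\mathsf e>1/4$ is needed for the risk formula of [8].

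## 3 Conclusion

The two halves of the leave-one-out method respond differently to non-Gaussian entries. The bounds of [8] for removing a predictor are sharp, and cumulants limit the size of the coefficients for which the resulting inference is valid. The relation between residuals and leave-one-out errors is much more accurate than those bounds suggest, with an error bound whose order depends only on the loss.

## Appendix 1: Notations and preliminaries

We write $\eta=n^{-1/2}$, $\Lambda=\operatorname{diag}(\lambda_j)$ and $\ell=((f'/f)(\epsilon_j))_j$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_4$ denote the Euclidean or operator norm, the Frobenius norm and the $\ell_4$ norm. The constants $c,C$ may change from line to line. By A3,

$$f(u+d)\le e^{C|d|}f(u).\tag{1}$$

The entries of the design are sub-Gaussian. So $\|X\|/\sqrt n$ has bounded moments, and $P(\|X\|>C_0\sqrt n)\le Ce^{-cn}$ for some $C_0$. Every error term estimated below is dominated by a polynomial in $n$ and $\|X\|$. We therefore discard this exceptional event. Likewise, when conditioning on a submatrix of $X$, we assume that its norm is at most $C_0\sqrt n$.

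We use the following standard facts freely. Let $x$ have i.i.d. entries as in A2, and let $B$ be deterministic, with bounded norm and dimensions $O(n)$. Then the coordinates of $Bx$ are uniformly sub-Gaussian, and $\|Bx\|_4^2=O_{L_q}(\sqrt n)$ for all $q$. If $B$ is square, $x^\top Bx-\operatorname{tr}B=O_{L_2}(\sqrt n)$.

### Results taken from [8]

Assume P1–P2. The quantities $r_{j,[p]}$, $N_p$ and $\xi_n$ do not involve $b$, so [8] applies to them. By its Theorem 2.1 and Proposition 2.7, we have $c_*>0$, $\xi>0$, and

$$\kappa^2r_*^2=c_*^2\big(\kappa v^2+\tau^2\lim\|\beta_0\|^2\big),\qquad \xi_n\xrightarrow{P}\xi,\qquad N_p\Rightarrow\mathcal N(0,v^2).\tag{2}$$

P1 gives $v>0$, hence $r_*>0$. Moreover, for bounded continuous $F$,

$$\frac1n\sum_jF\big(\lambda_j,\epsilon_j,\psi(r_{j,[p]})\big)\xrightarrow{P}\mathbf EF\big(\lambda,\epsilon,\Psi_\lambda(W)\big).\tag{3}$$

Indeed, apply [8] to the model without the last predictor. Lemma 3.23 there, and its proof, show that the triples $(\lambda_j,\epsilon_j,\tilde r_j)$ for two distinct indices converge in law to independent copies of $(\lambda,\epsilon,W)$. Proposition 2.8 there gives $\psi(r_{j,[p]})=\Psi_{\lambda_j}(\tilde r_j)+o_P(1)$. Exchangeability and Chebyshev's inequality yield (3).

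### The fit as a function of the response

Let $Z$ be a matrix of bounded norm and $K=ZZ^\top$. Put

$$\mathcal L(y)=\min_\theta\Big\{\sum_j\rho(y_j-(Z\theta)_j)+\tfrac12\|\theta\|^2\Big\}.$$

Our estimator corresponds to $Z=X/\sqrt{n\tau}$ and $\theta=\sqrt{n\tau}\,\beta$. Call $\theta(y)$ the minimizer, $r(y)=y-Z\theta(y)$ the residual and $g(y)=\psi(r(y))$ the score. Then

$$\theta=Z^\top g,\qquad y=r+K\psi(r),\qquad \nabla\mathcal L=g,$$

and the middle equation characterizes $r(y)$. For a diagonal matrix $D$ with entries in $[0,L]$, let

$$J_D=(I+KD)^{-1},\qquad A_D=DJ_D,\qquad Q_D=(I+Z^\top DZ)^{-1}.$$

We write $J(y),A(y),Q(y)$ when $D=D(y):=\operatorname{diag}\psi'(r(y))$. Finally, let

$$\mathcal E(y,w)=g(y+w)-g(y)-A(y)w,\qquad e(u,d)=\psi(u+d)-\psi(u)-\psi'(u)d .$$

**Lemma 3.1** *The following hold, with $C$ polynomial in $\|Z\|$.*

*(a) $A_D$ is symmetric, $0\preceq A_D\preceq LI$, $J_D=I-KA_D$, $Q_D=I-Z^\top A_DZ$, $J_DZ=ZQ_D$, and $C^{-1}I\preceq Q_D\preceq I$. A rank-one change of $K$ changes $A_D$ by a matrix of rank at most one. For $\Delta=D^*-D$ and any vector $h$,*

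$$\|A_{D^*}-A_D\|_F\le C\|\Delta\|_F,\qquad |h^\top(A_{D^*}-A_D)h|\le C\|\Delta\|_F\|J_Dh\|_4^2.\tag{4}$$

*(b) The map $r$ is bi-Lipschitz, $g$ is Lipschitz and monotone, and $\nabla g=A$ almost everywhere.*

*(c) Let $\delta=J(y)w$ and $e_j=e(r_j(y),\delta_j)$. For some diagonal $\bar D$ with entries in $[0,L]$,*

$$\mathcal E(y,w)=J_{\bar D}^\top e,\qquad Z^\top\mathcal E(y,w)=Q_{\bar D}Z^\top e,\qquad r(y+w)=r(y)+\delta-K\mathcal E(y,w).$$

*Proof* (a) The first assertions follow from $A_D=D^{1/2}(I+D^{1/2}KD^{1/2})^{-1}D^{1/2}$ and the Woodbury identity. Next,

$$A_{D^*}-A_D=J_{D^*}^\top\Delta J_D=J_D^\top\big(\Delta-\Delta KJ_{D^*}^\top\Delta\big)J_D .$$

This gives the first bound in (4). It also bounds the quadratic form by $C\sum_j|\Delta_{jj}|(J_Dh)_j^2$, and Cauchy–Schwarz gives the second.

(b) Subtract the equations for $r(y+w)$ and $r(y)$. This gives $r(y+w)-r(y)=J_{\bar D}w$ and $g(y+w)-g(y)=A_{\bar D}w$, where $\bar D$ contains secant slopes of $\psi$. Bi-Lipschitz maps preserve null sets, so the chain rule applies almost everywhere.

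(c) The vector $r(y)+\delta$ is the residual for the response $y+w+Ke$. Thus $g(y+w+Ke)=g(y)+A(y)w+e$. The secant formula gives $\mathcal E=e-A_{\bar D}Ke=J_{\bar D}^\top e$. The other two identities follow from (a) and $r=y-Kg$. □

### Removing a row or a column

**A row.** Let $Z$ be $X/\sqrt{n\tau}$ without row $i$, and let $y$ be $Y$ without entry $i$. Put $z=X_i/\sqrt{n\tau}$, $t=\psi(R_i)$ and $w=-tZz$. The first-order conditions give

$$\sqrt{n\tau}\,\widehat\beta=\theta(y+w)+tz,\qquad (R_j)_{j\ne i}=r(y+w).\tag{5}$$

In this notation $c_i=z^\top Q(y)z$ and $\widehat c_i=z^\top Q(y+w)z$.

**A column.** Let $Z$ be $X/\sqrt{n\tau}$ without column $k$. Write that column of $X$ as $\bar x=\Lambda x$, and put $y=Y-\beta_0(k)\bar x$. Then $x$ is independent of $(Z,\Lambda,y)$. Let

$$\widehat s=\beta_0(k)-\widehat\beta_k,\qquad \varphi(s)=\frac1n\bar x^\top g(y+s\bar x).$$

The full residual vector is $r(y+\widehat s\bar x)$, and $\varphi$ is non-decreasing. The $k$th first-order condition gives

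$$\tau(\beta_0(k)-\widehat s\,)=\varphi(\widehat s\,),\qquad\text{hence}\quad |\widehat s\,|\le|\beta_0(k)|+|\varphi(0)|/\tau .\tag{6}$$

By independence, $\varphi(0)=O_{L_q}(\eta)$ for every $q$.

### Integration by parts in the errors

**Lemma 3.2** *If $F$ is a bounded Lipschitz vector field, evaluated at $\epsilon$, then*

$$\mathbf E(\operatorname{div}F+\ell^\top F)^2\le\mathbf E\|\nabla F\|_F^2+C\,\mathbf E\|F\|^2 .$$

*Proof* We follow the Gaussian argument of [5]. By mollification we may assume that $F$ is smooth. The operator $\mathcal SF=-\operatorname{div}F-\ell^\top F$ is the adjoint of the gradient, and $\partial_j\mathcal SF=\mathcal S\partial_jF-(\log f)''(\epsilon_j)F_j$. Two integrations by parts give

$$\mathbf E(\mathcal SF)^2=\mathbf E\sum_{j,k}\partial_jF_k\,\partial_kF_j-\mathbf E\sum_j(\log f)''(\epsilon_j)F_j^2 .\qquad\square$$

## Appendix 2: The range of the central limit theorem

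### Proof of Theorem 2.1

We remove column $p$. Let $\sigma=\eta+|b|$, so that $\widehat s=O_P(\sigma)$ by (6). Define

$$\pi(s)=\frac1n\operatorname{tr}\big(\Lambda^2A(y+s\bar x)\big),\qquad H(s)=\frac1n\bar x^\top\mathcal E(y,s\bar x),\qquad T(s)=\sqrt n\,[\varphi(s)-s\pi(s)].$$

Then $\varphi(s)=\eta N_p+s\xi_n+H(s)$. Since $\psi'$ is Lipschitz, (4) gives, for all $s$ and $s'$,

$$|H'(s)|\le\Theta|s|,\qquad|\pi(s)-\pi(s')|\le\Theta|s-s'|,\tag{7}$$

with a single random variable $\Theta=O_{L_2}(1)$. Also $\xi_n-\pi(0)=O_P(\eta)$, because $x$ is independent of $\Lambda A(y)\Lambda$.

**Step 1: $T=T(\widehat s\,)+o_P(1)$.** Let $\widehat A$ and $\widehat Q$ be the matrices $A$ and $Q$ of the full fit, so that $\operatorname{tr}\widehat Q=n\tau c_\tau$. The Sherman–Morrison formula gives

$$\widehat A_{ii}=\frac{\psi'(R_i)}{1+\widehat c_i\psi'(R_i)},\qquad p-\operatorname{tr}\widehat Q=\sum_i\widehat c_i\widehat A_{ii},\qquad\text{so}\quad \widehat\xi=\frac1n\sum_i\frac{\widehat c_i}{c_\tau}\widehat A_{ii}.$$

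In the row notation of (5), $\|D(y+w)-D(y)\|_F\le C\|w\|\le C$. By (4),

$$|\widehat c_i-c_i|\le C\|J(y)Zz\|_4^2=O_{L_1}(\eta),\qquad|\operatorname{tr}Q(y)-\operatorname{tr}\widehat Q|\le C\sqrt n .$$

By independence, $c_i=\lambda_i^2\operatorname{tr}Q(y)/(n\tau)+O_{L_1}(\eta)$. Hence $\widehat c_i=\lambda_i^2c_\tau+O_{L_1}(\eta)$. Since $c_\tau\ge c$, we obtain $\widehat\xi=\operatorname{tr}(\Lambda^2\widehat A)/n+O_P(\eta)$.

Return to the column notation. The matrices $\widehat A$ and $A(y+\widehat s\bar x)$ differ by a matrix of bounded norm and rank at most one. Thus $\widehat\xi=\pi(\widehat s\,)+O_P(\eta)$. By (6), $T=\sqrt n[\varphi(\widehat s\,)-\widehat s\,\widehat\xi\,]=T(\widehat s\,)+O_P(\sigma)$.

**Step 2: the law of $T(s)$ for deterministic $s\to0$.** Write $g=g(y+s\bar x)$. Lemma 3.2, applied to $\Lambda^2g$ conditionally on the design, gives

$$T(s)=\eta\sum_ju_jg_j+O_P(|s|),\qquad u_j=\lambda_jx_j+s\lambda_j^2\ell_j .$$

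Let $\tilde\epsilon=\epsilon+s\bar x$, and let $\mathcal G$ be the $\sigma$-field generated by $(V,\Lambda,\tilde\epsilon)$. The vector $g$ is $\mathcal G$-measurable. Given $\mathcal G$, the $x_j$ are independent, and the law of $x_j$ is the entry law tilted by

$$F_j(u)=f(\tilde\epsilon_j-s\lambda_ju)/f(\tilde\epsilon_j).$$

With $\mathbf E_u$ denoting integration against the entry law,

$$\mathbf E(u_j\mid\mathcal G)=\lambda_j\,\frac{\mathbf E_u[uF_j(u)-F_j'(u)]}{\mathbf E_uF_j(u)} .\tag{8}$$

This is zero for Gaussian entries.

In general, $\mathbf E_u[u^{k+1}-ku^{k-1}]$ equals $0$ for $k\le m-2$, and equals $\chi_m$ for $k=m-1$. By A3 and (1), $|F_j^{(k)}(u)|\le C_k|s|^ke^{C|u|}$. Taylor's formula in (8) therefore gives, uniformly in $j$ and $\tilde\epsilon_j$,

$$\mathbf E(u_j\mid\mathcal G)=\frac{\chi_m}{(m-1)!}\lambda_j^m(-s)^{m-1}\frac{f^{(m-1)}(\tilde\epsilon_j)}{f(\tilde\epsilon_j)}+O(|s|^m).$$

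The same bounds show that $\operatorname{var}(u_j\mid\mathcal G)=\lambda_j^2+O(|s|)$ and that the conditional third absolute moments are bounded.

Both $\|g-g(y)\|$ and $\|\tilde\epsilon-\epsilon\|$ are $o_P(\sqrt n)$, and $f^{(m-1)}/f$ is bounded and Lipschitz. We may thus apply (3) to the conditional mean and variance of $\eta\sum_ju_jg_j$. Lyapunov's theorem, used conditionally on $\mathcal G$, gives

$$T(s)=G_n+\sqrt n\,s^{m-1}\Big(\frac{\chi_ma_m}{(m-1)!}+o_P(1)\Big),\qquad G_n\Rightarrow\mathcal N(0,v^2).\tag{9}$$

For Gaussian entries the second term is absent.

**Step 3: $\operatorname{var}\varphi(s)=O(1/n)$ for deterministic $s\to0$.** Let $h_j=\mathbf E(\bar x_j\mid\mathcal G)$. This is a bounded function of $(\lambda_j,\tilde\epsilon_j)$. By conditional independence, $(\bar x-h)^\top g=O_{L_2}(\sqrt n)$.

The remaining term $h^\top g$ is a function of the independent triples $(\lambda_j,V_j,\tilde\epsilon_j)$. Apply (5) to the regression of $y+s\bar x$ on $V$, and let $A,J,\mathcal E$ refer to the fit without row $i$. Deleting that row changes $h^\top g$ by

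$$h_ig_i-t\,h_{-i}^\top AZz+h_{-i}^\top\mathcal E .$$

The first term is bounded. The second is $O_{L_2}(1)$, since $|t|\le L$ and $z$ is independent of the other rows. Under P1, $|e(u,d)|\le Cd^2$, so Lemma 3.1(c) gives $\|\mathcal E\|\le C\|JZz\|_4^2=O_{L_2}(\eta)$. The third term is therefore also $O_{L_2}(1)$. The Efron–Stein inequality gives $\operatorname{var}(h^\top g)=O(n)$.

**Step 4: conclusion.** The function $\mathbf E\varphi$ is continuous, non-decreasing and zero at zero. So the equation $\tau(b-s)=\mathbf E\varphi(s)$ has a unique solution $s_*$, and $|s_*|\le|b|$. By (2), (7) and uniform integrability of $\xi_n$,

$$s_*=b\Big(\frac\tau{\tau+\xi}+o(1)\Big).$$

Monotonicity, (6) and Step 3 give $\tau|\widehat s-s_*|\le|\varphi(s_*)-\mathbf E\varphi(s_*)|=O_P(\eta)$. Since $\varphi'=\xi_n+H'$, (7) now yields

$$T(\widehat s\,)-T(s_*)=\sqrt n\int_{s_*}^{\widehat s}\big(\varphi'(s)-\pi(s_*)\big)\,ds-\sqrt n\,\widehat s\,\big(\pi(\widehat s\,)-\pi(s_*)\big)=O_P(\sigma).$$

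Step 1 and (9) at $s=s_*$ give the expansion of $T$. The "only if" statement follows by passing to a subsequence along which $\sqrt n\,b^{m-1}$ has a non-zero, possibly infinite, limit. □

### Proof of Proposition 2.2

Let $f_\lambda$ be the density of $W$ given $\lambda$. Integration by parts gives

$$a_m=(-1)^m\,\mathbf E\Big[\lambda^m\int_0^\infty dt\int_{\{\Psi_\lambda'>t\}}f_\lambda^{(m-2)}\Big].\tag{10}$$

If $\phi$ is the density of $r_*\lambda G$, then for $u>0$

$$f_\lambda'(u)=\int_0^\infty f'(t)\,[\phi(u-t)-\phi(u+t)]\,dt<0 .$$

Also $\Psi_\lambda'(u+c_*\lambda^2\psi(u))=\psi'(u)/(1+c_*\lambda^2\psi'(u))$. Hence the level sets in (10) are the images of those of $\psi'$ under $\mathrm{Id}+c_*\lambda^2\psi$.

In case (a) the non-empty level sets are bounded intervals $(-u,u)$. Since $\int_{-u}^uf_\lambda''=2f_\lambda'(u)<0$, we get $a_4<0$.

In case (b) they are intervals $(-u,2u)$. Since $f_\lambda(2u)<f_\lambda(-u)$, we get $a_3>0$. As $\gamma\to0$, we have $c_*\le\kappa/\tau$, and $r_*$ stays bounded by (2). In particular $u\le C\gamma$. For Cauchy errors, taken standard without loss of generality,

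$$(-1)^kf_\lambda^{(2k)}(u)=\frac1\pi\int_0^\infty t^{2k}e^{-t-r_*^2\lambda^2t^2/2}\cos(tu)\,dt .$$

This is positive on a neighbourhood of $0$ that depends on neither $\lambda$ nor $\gamma$.

For even $m$, the innermost integrand in (10) therefore has a fixed strict sign. For odd $m$, the function $f_\lambda^{(m-2)}$ is odd and has a fixed strict sign just to the right of $0$. Its integral over $(-u,2u)$ equals its integral over $(u,2u)$, and so has that sign. □

## Appendix 3: A second-order expansion for rough losses

In this appendix only A1–A4 are used. The matrix $Z$ is deterministic, with bounded norm and dimensions $O(n)$, and $y=y_0+\epsilon$ with $y_0$ deterministic. No bound depends on $y_0$. We fix $\sigma\in[\eta,1]$ and write $\omega=\omega(\sigma)$.

**Lemma 3.3** *Let $S$ consist of one or two indices. Let $\theta_{(S)}$ be the fit without those rows, and put $U=Z\theta_{(S)}-y_0$. Given $(y_j)_{j\notin S}$, the density of $(r_j(y))_{j\in S}$ is at most $C\prod_{j\in S}f(u_j+U_j)$. If $S=\{j\}$, it is also at least $cf(u_j+U_j)$.*

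*Proof* Let $Z_S$ be the submatrix of rows in $S$. If the residuals in $S$ equal $u$, then $\theta(y)$ minimizes the objective without those rows, minus the linear term $\psi(u)^\top Z_S\theta$. By strong convexity, this minimizer is a monotone 1-Lipschitz function of $Z_S^\top\psi(u)$.

Therefore $\epsilon_S=u+U_S+\varsigma(u)$, where $\varsigma$ is bounded and Lipschitz, and is non-decreasing when $|S|=1$. This formula inverts the map from $\epsilon_S$ to the residuals in $S$. A change of variables and (1) finish the proof. □

**Lemma 3.4** *There is a function $\mu:\mathbb R\to[0,C]$ such that*

$$|e(u,d)|\le|d|\,(1+|d|/\sigma)\,\mu(u),\qquad \|\mu(r(y))\|=O_{L_4}(\sqrt n\,\omega).\tag{11}$$

*For all $y$ and $w$, with $\delta=J(y)w$ and $\Xi^2=\sum_j\mu(r_j(y))^2(1+|\delta_j|/\sigma)^4$,*

$$\|\mathcal E(y,w)\|\le C\sigma\Xi,\qquad\|D(y+w)-D(y)\|_F\le\|\mu(r(y+w))\|+C\Xi.\tag{12}$$

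*Proof* Split $\psi'=\phi_1+\phi_2$, where $\phi_1(u)=(\psi(u+\sigma)-\psi(u))/\sigma$. Both $\phi_2$ and $\sigma\phi_1'$ are bounded by $L$ and have $\|\cdot\|_*$ norm at most $\omega$. Put

$$\mathcal MF(u)=\sup_{0<d\le1}\frac1d\int_{u-d}^{u+d}|F|,\qquad\mu=|\phi_2|+\mathcal M\phi_2+\sigma\mathcal M\phi_1'+L\sigma .$$

The Hardy–Littlewood inequality on intervals of length 3 gives $\|\mu\|_*\le C\omega$.

The first bound in (11) holds, and so does $|\phi_1(u+d)-\phi_1(u)|\le|d|\mu(u)/\sigma$. For $|d|\le1$ both follow from the definition of $\mathcal M$. For $|d|>1$ both follow from $\mu\ge L\sigma$.

By (1), $\int\mu(u)^2f(u+U)\,du\le C\|\mu\|_*^2$ for every real $U$. Lemma 3.3 then gives $\mathbf E\|\mu(r(y))\|^4\le C(n\omega^2+n^2\omega^4)$. Since $n\omega^2\ge1$, this proves (11).

The first bound in (12) follows from Lemma 3.1(c). The same lemma, with $r^+=r(y+w)$, gives

$$|\psi'(r_j^+)-\psi'(r_j)|\le\mu(r_j^+)+\mu(r_j)(1+|\delta_j|/\sigma)+L|(K\mathcal E)_j|/\sigma ,$$

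which proves the second. □

Now let $B$ be deterministic, with bounded norm and $O(n)$ columns $B_k$. Let $x$ have i.i.d. entries as in A2, independent of $\epsilon$. Take $w=sBx$ with $s$ deterministic and $|s|\le C\sigma$, and write $\mathcal E=\mathcal E(y,w)$.

Given $y$, each $\delta_j/\sigma$ has bounded moments. Given $x$, the vector $y+w$ is again $\epsilon$ plus a constant. Lemma 3.4 and Minkowski's inequality therefore give

$$\|\mathcal E\|=O_{L_4}(\sqrt n\,\sigma\omega),\qquad\|A(y+w)-A(y)\|_F+\|\mu(r(y+w))\|=O_{L_4}(\sqrt n\,\omega).\tag{13}$$

We will also need the two Taylor remainders

$$\mathcal B=\mathcal L(y+w)-\mathcal L(y)-g(y)^\top w,\qquad\Phi=\mathcal B-\tfrac12w^\top A(y)w .$$

They satisfy $\nabla_y\mathcal B=\mathcal E$ almost everywhere, and $\nabla_x\Phi=sB^\top\mathcal E$.

**Proposition 3.5** *With $M=B^\top A(y)B$,*

$$x^\top B^\top\mathcal E=-\frac{\chi_3s^2}2\sum_kM_{kk}\,(B^\top\ell)_k+O_{L_2}(n\sigma^2\omega).$$

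*Proof* Let $\mathbf E_k$ integrate over $x_k$, and let $\mathsf D_k=\mathrm{Id}-\mathbf E_k$.

**a. Influence of one entry.** We claim that

$$\sum_k\mathbf E\Big[(1+x_k^2)\big(\|\mathsf D_k\mathcal E\|^2+\sigma^{-2}(\mathsf D_k\Phi)^2\big)\Big]\le Cn\sigma^2\omega^2.\tag{14}$$

Let a superscript $+$ denote evaluation at $y+w$, and put

$$h_k^2=\sigma^2\|(A^+-A)B_k\|^2+\sigma^2\sum_j\mu(r_j^+)^2(J^+B)_{jk}^2 .$$

The rows of $J^+B$ have bounded norm, so (13) gives $\sum_k\mathbf Eh_k^2\le Cn\sigma^2\omega^2$. We have the identity

$$\mathcal E(y,w+w')-\mathcal E(y,w)=(A^+-A)w'+\mathcal E(y+w,w').$$

Take $w'=s(u-x_k)B_k$, and use Lemma 3.1(c) and (11). If $|x_k|\le2$, replacing $x_k$ by $u$ changes $\mathcal E$ by at most $C(1+u^2)h_k$ in norm. Integrating $\partial_k\Phi=sB_k^\top\mathcal E$ shows that it changes $\Phi$ by at most $C\sigma(1+|u|^3)(|B_k^\top\mathcal E|+h_k)$.

Let $u,u'$ be independent copies of $x_k$, and let $F$ be $\mathcal E$ or $\Phi$. By Jensen's inequality,

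$$\mathbf E\big[(1+x_k^2)\|\mathsf D_kF\|^2\big]\le\mathbf E\big[(1+u^2)\,\|F|_{x_k=u}-F|_{x_k=u'}\|^2\big].$$

The last integrand does not involve $x_k$. We may thus insert the indicator of $\{|x_k|\le2\}$ at the cost of a factor $4/3$. The preceding bounds and (13) now give (14).

**b. Integration by parts in $x$.** Write

$$x^\top B^\top\mathcal E=\sum_kF_k+\sum_kx_kB_k^\top\mathsf D_k\mathcal E,\qquad F_k=x_k\,\mathbf E_k(B_k^\top\mathcal E).$$

The $\mathsf D_k$ are commuting orthogonal projections, and $\mathsf D_kF_k=F_k$. Hence $\mathbf EF_kF_l=\mathbf E[(\mathsf D_lF_k)(\mathsf D_kF_l)]$. By Cauchy–Schwarz, (13) and (14),

$$\mathbf E\Big(\sum_kF_k\Big)^2\le\mathbf E\|B^\top\mathcal E\|^2+\sum_l\mathbf E\|B^\top\mathsf D_l\mathcal E\|^2\le Cn\sigma^2\omega^2 .$$

**c. Integration by parts in $\epsilon$.** The second sum equals $\operatorname{div}_y(B\zeta)$, where

$$\zeta_k=x_k\mathsf D_k\mathcal B=x_k\mathsf D_k\Phi+s^2x_k^2\sum_{l\ne k}M_{kl}x_l+\frac{s^2}2M_{kk}(x_k^3-x_k).\tag{15}$$

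For fixed $x$, the field $\zeta$ is bounded and Lipschitz in $y$. By (14) and (15), $\mathbf E\|\nabla_y\zeta\|_F^2\le Cn\sigma^2\omega^2$ and $\mathbf E\|\zeta\|^2\le Cn\sigma^4$. Put $\alpha=B^\top\ell$, so that $\|\alpha\|\le C\sqrt n$. Lemma 3.2 gives

$$\operatorname{div}_y(B\zeta)=-\alpha^\top\zeta+O_{L_2}(\sqrt n\,\sigma\omega).$$

By (14), the first term of (15) contributes $O_{L_2}(n\sigma^2\omega)$ to $\alpha^\top\zeta$. The second contributes

$$s^2\sum_{k\ne l}\alpha_kM_{kl}x_l+s^2\sum_{k\ne l}\alpha_kM_{kl}(x_k^2-1)x_l .$$

Since $\|M\|\le C$, this has conditional second moment at most $Cs^4\|\alpha\|^2$ given $y$. The third contributes $\frac12\chi_3s^2\sum_k\alpha_kM_{kk}+O_{L_2}(\sqrt n\,\sigma^2)$.

As $\omega\ge\sigma\ge\eta$, all the errors are $O_{L_2}(n\sigma^2\omega)$. □

## Appendix 4: Leaving out a predictor

*Proof of Theorem 2.3* We use the notation of Appendix 2. By (6),

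$$(\tau+\xi_n)(\widehat\beta_p-\mathfrak b_p)=H(\widehat s\,).\tag{16}$$

Apply Lemma 3.2 to the field $F_j=\lambda_j^3\ell_jg_j(y)$, and then use (3). This gives

$$-\frac1n\sum_j\lambda_j^3A_{jj}(y)\,\ell_j=\frac1n\sum_j\lambda_j^3\frac{f''(\epsilon_j)}{f(\epsilon_j)}g_j(y)+O_P(\eta)\xrightarrow{P}a_3 .$$

Under P1, $\omega(\sigma)\le C\sigma\to0$. Proposition 3.5 with $B=\Lambda$ therefore shows that

$$H(u\sigma)/\sigma^2\xrightarrow{P}\chi_3a_3u^2/2$$

for each fixed $u$. By (7) the convergence is uniform on compact sets. Since $\widehat s=O_P(\sigma)$, we obtain $H(\widehat s\,)=\chi_3a_3\widehat s^{\,2}/2+o_P(\sigma^2)$. With (16) and (2), this is the first assertion.

It follows that

$$\widehat\beta_p-b=\frac{\eta N_p-\tau b}{\tau+\xi}+o_P(\sigma).$$

Every subsequential limit law of $(\widehat\beta_p-b)/\sigma$ is thus either a non-degenerate Gaussian or a non-zero constant. This proves the second assertion. The third follows from (2) and the identity $\sqrt n[(\tau+\xi_n)\widehat\beta_p-\xi_nb]=N_p+\sqrt nH(\widehat s\,)$. □

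## Appendix 5: Leaving out an observation

Only A1–A4 are assumed, and now $\omega=\omega(\eta)$.

### The diagonal of the inverse Hessian

**Lemma 3.6** *Let $\widehat Q$ be the matrix $Q$ of the fit on all $p$ predictors, with $n$ or $n-1$ observations. There is a random variable $\bar q\in[0,1]$ such that*

$$\mathbf E\sum_k(\widehat Q_{kk}-\bar q)^2\le Cn\omega^2 .$$

*Proof* Let $\widehat D$ and $\widehat A$ belong to the same fit, and take $\bar q=(1+\operatorname{tr}(\Lambda^2\widehat A)/(n\tau))^{-1}$. Remove column $k$. By the Schur complement formula,

$$\widehat Q_{kk}=\big(1+\bar x^\top A_{\widehat D}\,\bar x/(n\tau)\big)^{-1},$$

where $A_{\widehat D}$ is formed from the design without that column.

Use Lemma 3.4 at the scale $\sigma_k=\min(1,\eta+|\beta_0(k)|)$. With $\nu=J(y)\bar x$ and $\Delta=\widehat D-D(y)$, it gives

$$\|\Delta\|_F\le\|\mu(r(y+\widehat s\bar x))\|+C\Big(1+\frac{|\widehat s\,|}{\sigma_k}\Big)^2\Big(\sum_j\mu(r_j(y))^2(1+|\nu_j|)^4\Big)^{1/2}.$$

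The vector $r(y+\widehat s\bar x)$ is the residual of the fit on all predictors, so (11) applies to it conditionally on the design. The last factor is $O_{L_4}(\sqrt n\,\omega(\sigma_k))$, by (11) and the independence of $x$. By (6), $\widehat s/\sigma_k$ has bounded moments of every order. Thus $\|\Delta\|_F=O_{L_3}(\sqrt n\,\omega(\sigma_k))$.

Now compare consecutive terms in the list

$$\bar x^\top A_{\widehat D}\bar x,\qquad\bar x^\top A(y)\bar x,\qquad\operatorname{tr}(\Lambda^2A(y)),\qquad\operatorname{tr}(\Lambda^2A_{\widehat D}),\qquad\operatorname{tr}(\Lambda^2\widehat A).$$

By Lemma 3.1(a) and independence, the four differences are bounded by $C\|\Delta\|_F\|\nu\|_4^2$, $O_{L_2}(\sqrt n)$, $C\sqrt n\|\Delta\|_F$ and $C$. Hölder's inequality gives $\widehat Q_{kk}-\bar q=O_{L_2}(\omega(\sigma_k))$.

Finally, subadditivity gives $\omega(\sigma_k)\le(1+\sigma_k/\eta)\omega$, and $\sum_k(1+\sigma_k/\eta)^2\le Cn$ by A1. □

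### Proof of Theorem 2.4

**Deterministic aspects.** We use the row notation of (5). Put $x=\mathcal X_i$, so that $w=sZx$ with $s=-\lambda_i\psi(R_i)/\sqrt{n\tau}$. Equation (5) gives

$$\sqrt{n\tau}\,(\widehat\beta-\widehat\beta_{(i)})=tQ(y)z+Z^\top\mathcal E(y,w)=tQ(y+w)z-Z^\top\mathcal E(y+w,-w).$$

Multiply by $z^\top$, and put $F=Z^\top\mathcal E(y,w)$. We get $R_i=\operatorname{prox}(c_i\rho)(\tilde r_i-z^\top F)$, together with the formula for $\mathrm{Err}_3$ in (17) below.

Let $d\in[0,L]$ be the secant slope of $\psi$ between $R_i$ and $\operatorname{prox}(c_i\rho)(\tilde r_i)$. Then

$$\mathrm{Err}_2=\frac{|z^\top F|}{1+c_id},\qquad\sqrt{n\tau}\,(\widehat\beta-\widetilde\beta_i)=\Big(I-\frac{d\,Q(y)zz^\top}{1+c_id}\Big)F .$$

The last matrix and its inverse $I+d\,Q(y)zz^\top$ both have bounded norm. Therefore

$$\mathrm{Err}_1\asymp\eta\|Z^\top\mathcal E(y,w)\|,\quad\ \mathrm{Err}_2\asymp\eta|x^\top Z^\top\mathcal E(y,w)|,\quad\ \mathrm{Err}_3\asymp\eta|x^\top Z^\top\mathcal E(y+w,-w)|.\tag{17}$$

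**Decoupling.** Let $P_0$ be the law of $(X,y,R^\circ)$, where $R^\circ$ has density $f$ and is independent of $(X,y)$. We compare $P_0$ with the laws of $(X,y,R_i)$ and $(X,y+w,R_i)$, on the event $\|X\|\le C_0\sqrt n$.

By Lemma 3.3 and (1), the log-likelihood ratio of the first law is at most $C(1+|U|)$ in absolute value, where $U=X_i^\top(\widehat\beta_{(i)}-\beta_0)$. Since $\|\widehat\beta_{(i)}\|\le C$, the variable $U$ is sub-Gaussian given the other observations.

For fixed $X$ and $R_i$, the second law is obtained by translating $y$ by the vector $w$, and $\|w\|\le C$. The translation changes $U$ by at most $C$. It also introduces the factor

$$\prod_{j\ne i}\frac{f(\epsilon_j-w_j)}{f(\epsilon_j)}=\exp\big(-\ell^\top w+O(1)\big).$$

Under $P_0$, the variable $\ell^\top w$ is sub-Gaussian given $(X,R^\circ)$, because the $\ell_j$ are independent, centred and bounded.

Both likelihood ratios, and their reciprocals, thus have bounded moments of every order under $P_0$. By Hölder's inequality, an $L_2$ bound under $P_0$ transfers to an $L_q$ bound for $q<2$. By Cauchy–Schwarz, events whose $P_0$-probability is bounded below keep that property.

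By (17), it now suffices to work under $P_0$ and study $\|Z^\top\mathcal E\|$ and $x^\top Z^\top\mathcal E$, where

$$\mathcal E=\mathcal E(y,sZx),\qquad s=\pm\lambda_i\psi(R^\circ)/\sqrt{n\tau}.$$

Here $s$ is independent of $(Z,y,x)$, and either sign is allowed.

**Upper bound.** Take $B=Z$ and $\sigma=\eta$ in Appendix 3. By (13), $\|Z^\top\mathcal E\|=O_{L_4}(\omega)$. In Proposition 3.5 we have $M=I-Q(y)$, so

$$\sum_kM_{kk}(Z^\top\ell)_k=(1-\bar q)\,\mathbf 1^\top Z^\top\ell-\sum_k(Q_{kk}(y)-\bar q)(Z^\top\ell)_k .$$

The first term is $O_{L_2}(\sqrt n)$, since the $\ell_j$ are independent and centred given $Z$. The second is $O_{L_2}(n\omega)$, by Lemma 3.6 and $\|Z^\top\ell\|\le C\sqrt n$. As $s^2\le C/n$, we conclude that

$$x^\top Z^\top\mathcal E=O_{L_2}(\omega).\tag{18}$$

This proves part (a).

**Lower bound for the vector.** Assume the hypotheses of (b), and let $\circ$ denote the entrywise product. Let $\mathcal X$ be the Gaussian matrix with rows $\mathcal X_j^\top$, $j\neq i$. By [7, Theorem 2.1], applied to the kernel $u\mapsto u^2$,

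$$\big\|(\mathcal X\mathcal X^\top/p)^{\circ2}-I-\mathbf 1\mathbf 1^\top/p\big\|\xrightarrow{P}0 .$$

So $K\circ K\succeq cI$ with probability tending to one. Fix such a $Z$, and fix $s$ with $|s|\asymp\eta$.

Given $y$, the vector $\delta=sZQ(y)x$ is Gaussian, with covariance between $cs^2K$ and $s^2K$. Its coordinates have variances of order $\eta^2$. By the Schur product theorem, its correlation matrix $\mathcal C$ satisfies $K\circ\mathcal C\succeq cI$. Since $\mathcal C$ has unit diagonal, the same theorem gives $K\circ\mathcal C^{\circ l}\succeq cI$ for all $l\ge1$.

Expand $e_j=e(r_j,\delta_j)$ in orthonormal Hermite polynomials of the standardized $\delta_j$. Let $h_l$ be the vector of coefficients of degree $l$. Then

$$\mathbf E_x\|Z^\top e\|^2=\sum_{l\ge0}h_l^\top(K\circ\mathcal C^{\circ l})h_l\ge c\sum_j\operatorname{var}_x(e_j).\tag{19}$$

The density of $\delta_j$ is at least $c/\eta$ on $[-2\eta,2\eta]$. Hence $\operatorname{var}_x(e_j)\ge c\Upsilon(r_j)$, where

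$$\Upsilon(u)=\min_a\frac1\eta\int_{u-2\eta}^{u+2\eta}\big(\psi(t)-\psi'(u)t-a\big)^2dt .$$

Let $|d|\le\eta$. The intervals defining $\Upsilon(u)$ and $\Upsilon(u+d)$ both contain $[u-\eta,u+\eta]$. The triangle inequality on that interval gives

$$\eta^2\big(\psi'(u+d)-\psi'(u)\big)^2\le C\big(\Upsilon(u)+\Upsilon(u+d)\big).$$

The supremum in the definition of $\omega$ is at least $c\eta$. Indeed, $\|\psi'\|_*\ge c$, and $O(1/\eta)$ shifts of size $\eta$ move $\psi'$ off its support. Consequently

$$\int_{-L-2}^{L+2}\Upsilon\ge c\,\eta^2\omega^2 .$$

By Lemma 3.3, the conditional density of $r_j$ on this interval is at least $ce^{-C|U_j|}$. We have $|U_j|\le|(Z\theta(y)-y_0)_j|+C$, where $y_0=(X_j^\top\beta_0)_{j\ne i}$, so $\sum_jU_j^2\le Cn$. Jensen's inequality gives $\sum_je^{-C|U_j|}\ge cn$. With (19) and Lemma 3.1(c), we obtain

$$\mathbf E\|Z^\top\mathcal E\|^2\ge c\,\omega^2.\tag{20}$$

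By (13) and the Paley–Zygmund inequality, $\|Z^\top\mathcal E\|\ge c\omega$ with probability at least $c$. Under $P_0$ we have $|s|\asymp\eta$ on the event $\{R^\circ\ge L\}$, whose probability is fixed and positive. This proves (b) for $\mathrm{Err}_1$.

**Lower bound for the residuals.** Keep $Z$ fixed and condition on $\lambda_i$. Take $s_1=\pm\lambda_i\psi(L)/\sqrt{n\tau}$, and consider $\Phi$ at $s=s_1$. Almost everywhere,

$$\nabla_x\Phi=s_1Z^\top\mathcal E,\qquad\nabla_x^2\Phi=s_1^2\,Z^\top\big(A(y+s_1Zx)-A(y)\big)Z .$$

By (20), $\mathbf E\|\nabla_x\Phi\|^2\ge c\eta^2\omega^2$. By (13), both $\|\nabla_x\Phi\|$ and $\|\nabla_x^2\Phi\|_F$ are $O_{L_4}(\eta\omega)$.

Let $\Phi^\circ=\Phi-\mathbf E_x\Phi$ and $\mathcal O\Phi=x^\top\nabla_x\Phi-\operatorname{tr}\nabla_x^2\Phi$. Gaussian integration by parts and the second-order Stein formula [5] give

$$\mathbf E\|\nabla_x\Phi\|^2=\mathbf E[\Phi^\circ\,\mathcal O\Phi],\qquad\mathbf E(\mathcal O\Phi)^2=\mathbf E\|\nabla_x\Phi\|^2+\mathbf E\|\nabla_x^2\Phi\|_F^2 .$$

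By Cauchy–Schwarz, $\|\Phi^\circ\|_{L_2}\ge c\eta\omega$. The Gaussian Poincaré inequality in $L_4$ gives $\|\Phi^\circ\|_{L_4}\le C\eta\omega$. Hence, by Hölder's inequality,

$$2\,\mathbf E|\Phi|\ge\mathbf E|\Phi^\circ|\ge\|\Phi^\circ\|_{L_2}^3\big/\|\Phi^\circ\|_{L_4}^2\ge c\,\eta\omega .$$

On the other hand,

$$\Phi=\int_0^{s_1}x^\top Z^\top\mathcal E(y,sZx)\,ds .$$

Substitute $s=\pm\lambda_i\psi(u)/\sqrt{n\tau}$ for $0\le u\le L$. On this range $|ds|\le C\eta f(u)\,du$. Integrating over $\lambda_i$ and $Z$, we find that $|x^\top Z^\top\mathcal E|$ has $P_0$-expectation at least $c\omega$.

By (18) and the Paley–Zygmund inequality, $|x^\top Z^\top\mathcal E|\ge c\omega$ with $P_0$-probability at least $c$. Decoupling and (17) give (b) for $\mathrm{Err}_2$ and $\mathrm{Err}_3$. □
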